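\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Noisy Population Recovery at the Min-Degree Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{noisy population recovery}, a distribution on $k$ unknown binary strings of length $n$ must be estimated to pointwise accuracy $\epsilon$ from samples whose bits are flipped independently with probability $(1-\mu)/2$. The problem is known to be solvable in polynomial time for each fixed $\mu$, but the exponent grows polynomially in $1/\mu$, while the lower bound on it grows logarithmically. We close this gap. Our starting point is the principle of Abbe, Bengio, Lotfi and Rizk that a minimum-norm interpolator has minimal degree when each further degree is much more expensive than the last. Unbiased estimation under noise is an interpolation problem of this kind, and we prove a bound on its cost that holds at every noise level and in every dimension. It has three consequences: (1) the sample complexity is at most $(2k)^{2\log_2(1/\mu)+O(1)}\epsilon^{-2}\log(2n)$, and the exponent is optimal up to the additive constant; (2) the best exponent in the reverse Bonami--Beckner inequality for sparse functions is $(1+o(1))\log_2(1/\mu)$ as $\mu\to0$; (3) an algorithm that prunes candidates with elements of the vanishing ideal of the support solves the problem in time $(2k)^{O(\log(2/\mu))}\epsilon^{-2}n^2\log(2n)$.
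\end{abstract}

\section{Introduction}

Many data sets consist of long binary records that come from a small number of types and are corrupted before anyone reads them. The corruption may be accidental, as with a poor measuring device, or deliberate, as with randomized answers to a survey. When it is strong, no record can be attributed to its type, and yet the types and their frequencies are determined by the law of the data.

\citet{dvir2012} and \citet{wigderson2012} named the task of finding them \emph{population recovery}. Let $k$ be the number of types and $\mu$ the correlation between a true bit and its observed value. For fixed $\mu$, the dependence of the running time on $k$ was brought to $k^{O(\log k)}$ by \citet{wigderson2012}, to $k^{O(\log\log k)}$ by \citet{lovett2015}, and to a polynomial by \citet{de2016}. The noise enters through the exponent. The two best bounds that we know of are
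\begin{equation}\label{eq:old}
k^{O(\log\log k+\log(1/\mu))}\quad\text{\citep{lovett2015}},\qquad
k^{\tilde O(1/\mu^4)}\quad\text{\citep{de2016}},
\end{equation}
and a parity on $\log_2k$ bits gives the lower bound $k^{\Omega(\log(1/\mu))}$. Must one accept an exponentially larger exponent in order to be polynomial in $k$? Or is the parity already the hardest population?

We answer these questions with an idea from the study of out-of-distribution generalization. \citet{abbe2024} train a random features model on part of the Boolean cube and ask what it outputs on the rest. They show that its norm charges geometrically more for each Fourier degree, so that among all the functions fitting the data it selects the \emph{min-degree interpolator}. In population recovery the support plays the role of the training domain, an unbiased estimator is an interpolator, and each degree multiplies the variance by about $\mu^{-2}$. Any function on $k$ points of the cube has an interpolator of degree at most $\log_2k$. This suggests using a minimum-norm interpolator as the estimator, and it predicts a variance of about $k^{2\log_2(1/\mu)}$. The prediction comes from the limit $\mu\to0$ with the support fixed. We show that, for a suitable norm, it is valid up to a factor $k^{O(1)}$ for all supports, dimensions and noise levels.

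\subsection{Our Main Contributions}
Logarithms are in base $2$, and all implied constants in our results are absolute.
\begin{enumerate}
\item We prove a dimension-free lower bound on the weighted $\ell_2$ norm of a sparse function after noise (Theorem~\ref{thm:main}). It bounds the cost of minimum-norm interpolation on any $k$ points.
\item We determine the exponent of the sample complexity:\\
(i) for a known support and $\mu\le1/3$, it lies between $2\log(1/\mu)-2$ and $2\log(1/\mu)+2$, and the upper bound is attained efficiently (Theorem~\ref{thm:known});\\
(ii) for an unknown support, it is $2\log(1/\mu)+O(1)$ (Theorem~\ref{thm:unknown}).
\item We find the asymptotically optimal exponent in the reverse Bonami--Beckner inequality of \citet{lovett2015} (Theorem~\ref{thm:reverse}).
\item We give an algorithm for an unknown support whose running time is $k^{O(\log(2/\mu))}$ in $k$ and quadratic in $1/\epsilon$ (Theorem~\ref{thm:alg}). This improves both bounds in \eqref{eq:old}, and it is optimal up to a constant factor in the exponent. No lower bound on the nonzero frequencies is assumed.
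\end{enumerate}

\section{Noisy Population Recovery}

Fix $0<\mu<1$. For $x,y\in\{\pm1\}^n$, the probability of observing $y$ when the true string is $x$ is
\[
P^\mu_x(y)=2^{-n}\prod_{i=1}^n(1+\mu x_iy_i).
\]
The noise operator is $T_\mu f(y)=\sum_xf(x)P^\mu_x(y)$. We omit $\mu$ when it is clear. If $\pi$ is a distribution, then $T\pi$ is the law of a noisy sample. Since $P_x(y)=P_y(x)$, we also have $Tg(x)=\E_{y\sim P_x}[g(y)]$. A function is \emph{$k$-sparse} if it is nonzero at no more than $k$ points.

\begin{definition}[Noisy population recovery]
The learner is given $n$, $\mu$, an integer $k\ge2$, parameters $\epsilon,\delta\in(0,1)$, and independent samples from $T_\mu\pi$, where $\pi$ is an unknown $k$-sparse distribution on $\{\pm1\}^n$. It must output a function $\tilde\pi$, as a list of its nonzero values, such that $\max_x|\tilde\pi(x)-\pi(x)|\le\epsilon$ with probability at least $1-\delta$. In the \emph{known-support} version it is also given a set $L\supseteq\supp\pi$ with $|L|=k$.
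\end{definition}

We make two comments on this definition.
\begin{itemize}
\item Our estimates are $k$-sparse, so replacing $\epsilon$ by $\epsilon/(2k)$ gives $\ell_1$ error at most $\epsilon$. Our lower bounds concern this range of accuracy, namely $\epsilon=O(1/k)$.
\item Running time counts arithmetic operations, comparisons and draws of biased bits.
\end{itemize}

\section{Results}

\subsection{Preliminaries}

\paragraph{Fourier expansion and norms.}
We write $\varphi=\sum_{S\subseteq[n]}\hat\varphi(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$. Then $T_\mu\chi_S=\mu^{|S|}\chi_S$, and hence $T_\rho T_\mu=T_{\rho\mu}$. The norms $\|f\|_1$ and $\|f\|_2$ refer to the counting measure, and matrices carry the operator norm. For a distribution $Q$ with full support, put
\[
\|G\|_Q^2=\sum_y\frac{G(y)^2}{Q(y)}.
\]

\paragraph{Interpolators and vanishing ideals.}
The \emph{vanishing ideal} of $L\subseteq\{\pm1\}^n$ consists of the functions that are zero on $L$. The interpolators of given values on $L$ form a coset of this ideal. Following \citet{abbe2024}, the \emph{min-degree interpolator} is found by minimizing the Fourier mass $\sum_{|S|=j}\hat\varphi(S)^2$ over this coset for $j=n$, then among the minimizers for $j=n-1$, and so on.

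\begin{definition}[Minimum-norm estimator]\label{def:est}
For a nonempty $L\subseteq\{\pm1\}^n$, let $Q_L=\frac1{|L|}\sum_{v\in L}P_v$. For $u\in L$, let $\one_u$ be the indicator of $u$ and define
\[
V_\mu(L,u)=\min\big\{\E_{y\sim Q_L}[g(y)^2]\;:\;Tg=\one_u\text{ on }L\big\}.
\]
We denote the minimizer by $g_u$.
\end{definition}

The constraint says exactly that $g(y)$ is an unbiased estimator of $\pi(u)$ for every $\pi$ supported in $L$. The values of $Tg$ outside $L$ are free.

\subsection{Main Theoretical Results}

\subsubsection{Result Preview from an Example}

Take $n=2$ and $u=(1,1)$. On the whole square, $\one_u=(1+x_1)(1+x_2)/4$. The only unbiased estimator of $\pi(u)$ is then $(1+y_1/\mu)(1+y_2/\mu)/4$, whose variance is of order $\mu^{-4}$ for small $\mu$. Now suppose that the type $(-1,-1)$ does not occur. We may subtract $(1-x_1)(1-x_2)/4$, which vanishes on the other three points. What remains is $(x_1+x_2)/2$, and the estimator $(y_1+y_2)/(2\mu)$ has variance of order $\mu^{-2}$. The argument of \citet{abbe2024} shows that the degree always decides the cost in this limit.

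\begin{proposition}\label{prop:md}
Fix $n$, $L$ and $u\in L$. Let $D$ be the degree of the min-degree interpolator of $\one_u$ on $L$, and let $W$ be its Fourier mass in degree $D$. Then $\mu^{2D}V_\mu(L,u)\to W$ as $\mu\to0$.
\end{proposition}

This does not yet bound the cost at a fixed noise level. It gives no control of $W$, and its proof replaces $Q_L$ by the uniform distribution, which can lose a factor exponential in $n$. We therefore work directly with the weight $Q_L$.

\subsubsection{Results for Minimum-Norm Interpolation}

Throughout the paper,
\begin{equation}\label{eq:beta}
\beta=\beta(\mu)=\max\Big\{2,\ \log\frac1\mu+\frac12\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $w$ be any distribution on $\{\pm1\}^n$ and let $Q=T_\mu w$. For every $k\ge1$ and every $k$-sparse $f\colon\{\pm1\}^n\to\mR$,
\[
\|T_\mu f\|_Q\ \ge\ k^{-\beta}\,\|f\|_2 .
\]
\end{theorem}

\noindent\emph{Proof Sketch.}
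We follow the recursion that interpolates on $k$ points in degree $\log k$. It splits the points according to the last coordinate and spends a degree only on the smaller part. Accordingly, let $f_+$ and $f_-$ be the two restrictions of $f$. The squared norm of $Tf$ equals that of $T(f_++f_-)$ plus a nonnegative gain, which carries a factor $\mu^2$. Passing to $f_++f_-$ loses whatever cancels between the two parts. However, each part is sparser than $f$, so induction gives it a better bound, and this forces the gain to cover the loss. The induction closes because a marginal of $T_\mu w$ is again of this form, and because under $T_\mu w$ the last bit has conditional bias at most $\mu$. All full proofs are in Appendix~\ref{app:proofs}.

\begin{remark}[Sharpness]
For $\mu\le1/3$ the theorem reads $\|Tf\|_Q\ge k^{-1/2}\mu^{\log k}\|f\|_2$. If $f=\chi_{[n]}$, $k=2^n$ and $w$ is uniform, then $\|Tf\|_Q=k^{1/2}\mu^{\log k}\|f\|_2$. The bound is thus within a factor $k$ of the truth, however small $\mu$ is.
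\end{remark}

The minimum-norm estimator is a kernel interpolator with explicit features. Define
\begin{equation}\label{eq:features}
\psi_u(y)=\frac{P_u(y)}{\sum_{v\in L}P_v(y)},\qquad
\Phi(x)=\E_{y\sim P_x}[\psi(y)],\qquad
B_{uv}=\Phi_u(v)\qquad(u,v\in L).
\end{equation}
Both $\psi(y)$ and $\Phi(x)$ are probability vectors indexed by $L$, even when $x\notin L$.

\begin{corollary}\label{cor:gram}
The matrix $B$ is symmetric and $B\succeq|L|^{-2\beta-1}I$. Moreover, $g_u=(B^{-1}\psi)_u$ and $V_\mu(L,u)\le|L|^{2\beta}$.
\end{corollary}

\subsubsection{Results for the Sample Complexity}

\begin{theorem}[Known support]\label{thm:known}
The known-support problem can be solved with
\[
O\big(k^{2\beta+1}\,\epsilon^{-2}\log(2k/\delta)\big)
\]
samples, in time $k^{O(\beta)}\,n\,\epsilon^{-2}\log(2/\delta)$. Conversely, let $k\le2^n$ be a power of two, $\epsilon\le1/(2k)$ and $\delta\le1/3$. Then there is a set $L$ for which every learner needs at least $\frac1{36}k^{2\log(1/\mu)-2}\epsilon^{-2}$ samples.
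\end{theorem}

Here $2\beta+1=\max\{5,\,2\log(1/\mu)+2\}$. Not knowing the support changes little.

\begin{theorem}[Unknown support]\label{thm:unknown}
With no restriction on running time, noisy population recovery can be solved with
\[
O\Big((2k)^{2\beta+1}\,\epsilon^{-2}\big(k^2+k\log n+\log(1/\delta)\big)\Big)
\]
samples. Conversely, if $k\le2^{n-1}$ is a power of two, $\epsilon<1/(2k)$ and $\delta\le1/3$, then every learner needs at least $\frac19(2k)^{2\log(1/\mu)}$ samples.
\end{theorem}

\noindent\emph{Proof Sketch.}
For a known support, $T\pi\le kQ_L$, so Corollary~\ref{cor:gram} bounds the variance of $g_u$. For an unknown support, we run these estimators for every short list of patterns on every set of $2k$ coordinates, and we output a sparse distribution that agrees with the results. Both lower bounds come from the standard parity example.

\section{Reverse Bonami--Beckner Inequality}

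The Bonami--Beckner inequality bounds norms of $T_\mu f$ from above. \citet{lovett2015} showed that sparse functions satisfy a bound in the other direction. Let $\alpha(\mu)$ be the least exponent such that
\[
\|T_\mu f\|_1\ \ge\ k^{-\alpha(\mu)}\,\|f\|_1
\]
for all $n$, all $k$ and all $k$-sparse $f$. Their exponent contains a term $\log\log k$, so it does not show that $\alpha(\mu)$ is finite. Finiteness is due to \citet{de2016}, with a bound polynomial in $1/\mu$.

\begin{theorem}\label{thm:reverse}
For $0<\mu\le1/2$,
\[
\log\frac1\mu\ \le\ \alpha(\mu)\ \le\ \log\frac1\mu+\frac12\log\log\frac1\mu+7 .
\]
For $1/2<\mu<1$ we have $\alpha(\mu)\le8$.
\end{theorem}

\noindent\emph{Proof Sketch.}
We apply Theorem~\ref{thm:main} at a slightly smaller correlation. By hypercontractivity, the extra noise converts the weighted $\ell_2$ norm into an $L^p$ norm with $p$ close to $1$. The relevant likelihood ratios are at most $k$, so the step from $L^p$ to $L^1$ costs little.

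\section{Efficient Recovery}\label{sec:alg}

To find the support, we use the scheme of \citet{dvir2012}: keep a list of candidate prefixes, extend each of them by one bit, and prune the list. Some care is needed in deciding what to prune. A very light prefix of the population will at some point be dropped, and from then on the estimators $g_u$ are biased. If we pruned by estimated frequency, this bias could remove a heavier prefix, which would create a larger bias, and so on.

We use a one-sided test instead. Let $\pi_j$ be the law of the first $j$ bits of $x\sim\pi$. For every function $\varphi$ and every prefix $u$,
\begin{equation}\label{eq:onesided}
\pi_j(u)\,\varphi(u)^2\ \le\ \E_{x\sim\pi_j}[\varphi(x)^2].
\end{equation}
If the list $L$ has more than $k$ elements, then some combination $\varphi=\langle c,\Phi\rangle$ with $\|c\|_2=1$ lies in the vanishing ideal of the \emph{whole} support of $\pi_j$, including the prefixes already dropped. By Corollary~\ref{cor:gram}, this $\varphi$ cannot be small everywhere on $L$. So \eqref{eq:onesided} identifies a candidate that is safe to remove.

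To estimate the right side of \eqref{eq:onesided}, we need two independent noisy views of the same string. They can be produced from one view at the price of halving $\mu$. This is a form of the cloning used in average-case reductions \citep{brennan2019}.

\begin{lemma}[Cloning]\label{lem:clone}
Let $\nu=\mu/2$ and $y\sim P^\mu_x$. Given $y$, draw pairs $(y'_i,y''_i)$ independently, taking the value $(a,b)\in\{\pm1\}^2$ with probability $\frac14\big(1+\frac12(a+b)y_i+\nu^2ab\big)$. Then $y'$ and $y''$ are independent, each with law $P^\nu_x$.
\end{lemma}

In Algorithm~\ref{alg:prune}, the objects $\psi,\Phi,B$ are those of \eqref{eq:features} for the current list $L\subseteq\{\pm1\}^j$ and the correlation $\nu=\mu/2$. The strings $y',y''$ are the first $j$ bits of the two clones of a sample. We set
\[
M=\E\big[\psi(y')\psi(y'')^\top\big],\qquad b=\E[\psi(y')],\qquad
\lambda=(2k)^{-2\beta(\nu)-1},\qquad \eta=\frac{\epsilon\lambda^3}{28k^2}.
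\]
To \emph{estimate} one of $M$, $b$, $B$ means to compute an empirical mean whose entries are accurate to $\eta/(2k)$. We use fresh samples for $M$ and $b$, and simulated draws from the distributions $P^\nu_v$, $v\in L$, for $B$. Estimated matrices are symmetrized.

\begin{algorithm}[htb]
\caption{Vanishing-Ideal Pruning}\label{alg:prune}
\begin{algorithmic}
\STATE {\bfseries Input:} $n,k,\mu,\epsilon,\delta$ and samples from $T_\mu\pi$
\STATE $L\leftarrow\{\text{empty string}\}$
\FOR{$j=1$ {\bfseries to} $n$}
\STATE $L\leftarrow L\times\{\pm1\}$
\WHILE{$|L|>k$}
\STATE compute estimates $\tilde M,\tilde B$ of $M,B$
\STATE find a unit vector $c$ with $c^\top\tilde Mc\le\lambda_{\min}(\tilde M)+\eta$
\STATE delete from $L$ an element $u$ that maximizes $|(\tilde Bc)_u|$
\ENDWHILE
\ENDFOR
\STATE compute estimates $\tilde b,\tilde B$ of $b,B$
\STATE {\bfseries Output:} $\tilde\pi=\tilde B^{-1}\tilde b$ on $L$, and $\tilde\pi=0$ elsewhere
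\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:prune} solves noisy population recovery in time
\[
(2k)^{12\log(1/\mu)+O(1)}\;n^2\,\epsilon^{-2}\,\log(2n/\delta).
\]
\end{theorem}

By Theorem~\ref{thm:unknown}, no algorithm can replace the constant $12$ by one smaller than $2$.

\section{Recovery Beyond Bit Flips}

Theorem~\ref{thm:alg} extends to other known channels that act independently on the bits. Suppose that for each $i$ we can test an event $E_i$ of the $i$-th output, whose probabilities $p_i^+$ and $p_i^-$ under $x_i=1$ and $x_i=-1$ are known and satisfy $p_i^+-p_i^-\ge\gamma>0$. The variable
\[
z_i=\frac{\gamma}{p_i^+-p_i^-}\Big(\one_{E_i}-\frac{p_i^++p_i^-}{2}\Big)
\]
lies in $[-1,1]$ and has mean $\gamma x_i/2$. Drawing independent signs with means $z_i$ therefore gives a sample from $T_{\gamma/2}\pi$, and the population is recovered in time $(2k)^{O(\log(2/\gamma))}n^2\epsilon^{-2}\log(2n/\delta)$.

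This covers flip probabilities that are asymmetric or vary with the coordinate. It covers erasures, with $\gamma$ the probability that a bit survives. It also covers mixtures of $k$ identity-covariance Gaussians with centers in $\{\pm\Delta\}^n$, with $\gamma=\Theta(\min\{\Delta,1\})$.

\section{Related Literature}

The distributions $T_\mu\pi$ were studied by \citet{kearns1994} as mixtures of Hamming balls. They are special mixtures of product distributions, for which the general algorithms take time $n^{\mathrm{poly}(k)}$ \citep{feldman2008,chen2019}. The closest works to ours are the three discussed in the introduction. \citet{wigderson2012} partially identify each string by at most $\log k$ of its bits, so the role of the degree $\log k$ in this problem goes back to them. \citet{lovett2015} filter out the strings far from a target and treat the nearby ones with a low-degree polynomial. \citet{de2016} combine this filter with M\"obius inversion and the robust local inverse of \citet{moitra2013}. These works construct a test function by hand. We take the one of least norm and bound that norm by duality, without separating near strings from far ones. Our proofs use none of their bounds.

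Without the sparsity assumption the problem behaves differently. For fixed $\mu$ and $\epsilon$, bit flips require $\exp(\Theta(n^{1/3}))$ samples, and under heavy erasures the exponent of $1/\epsilon$ is inversely proportional to the survival probability \citep{polyanskiy2017,de2020}.

Proposition~\ref{prop:md} adapts the proof of the random features theorem of \citet{abbe2024}, with $\mu^{-2}$ in place of their ambient dimension. In Euclidean space, the analogous fact is that flat Gaussian kernel interpolants converge to the least interpolant of \citet{deboor1990}; see \citet{schaback2005}. Inductions that split a set along a coordinate and end in a scalar inequality are a standard tool on the cube \citep[e.g.,][]{kane2017}. Obtaining vanishing polynomials as null vectors is the idea behind Prony's method and the algorithm of \citet{moller1982}. To our knowledge, Theorem~\ref{thm:main} and its use in pruning are new.

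\section{Conclusions and Future Directions}

We treated unbiased estimation under noise as minimum-norm interpolation on the support. The min-degree principle predicts a cost of $\mu^{-2}$ for each of $\log k$ degrees, and Theorem~\ref{thm:main} confirms this up to a fixed power of $k$. As a result, the parity is essentially the hardest population, and the exponent of noisy population recovery is logarithmic in $1/\mu$ for both samples and time.

We leave three questions open: (1) whether the sample size of Theorem~\ref{thm:unknown} can be attained within the time bound of Theorem~\ref{thm:alg}; (2) whether the term $\frac12\log\log(1/\mu)$ in Theorem~\ref{thm:reverse} is necessary; (3) whether similar bounds hold when the flip probabilities are unknown, a setting in which \citet{lovett2017} give a quasi-polynomial algorithm.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Minimum-Norm Interpolation}

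\begin{proof}[Proof of Proposition~\ref{prop:md}]
We have $(1-\mu)^n\le2^nQ_L\le(1+\mu)^n$. Writing $\varphi=Tg$ and using Parseval's identity, we get
\[
\mu^{2D}V_\mu(L,u)=(1+o(1))\min_\varphi\sum_S\mu^{2(D-|S|)}\hat\varphi(S)^2,
\]
where $\varphi$ ranges over the interpolators of $\one_u$ on $L$. Substituting the min-degree interpolator shows that the upper limit is at most $W$.

It follows that the minimizers have bounded coefficients in degree $D$, and coefficients $O(\mu)$ in higher degrees. The parts of degree at least $D$ of all interpolators form an affine subspace, which is closed. Hence every limit point of the corresponding parts of the minimizers is the degree-$D$ part of an interpolator of degree at most $D$. Its mass is at least $W$, by the definition of the min-degree interpolator. So the lower limit is at least $W$.
\end{proof}

The induction for Theorem~\ref{thm:main} rests on the following scalar inequality.

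\begin{lemma}\label{lem:scalar}
Let $a_\pm,v_\pm,s,t$ be nonnegative numbers with $a_++a_-=1$ and $v_+^2+v_-^2=1$. Suppose that
\[
s\ge|v_+-v_-|,\qquad v_+\le a_+^\beta(s+t),\qquad v_-\le a_-^\beta(s+t).
\]
Then $s^2+4\mu^2t^2\ge1$.
\end{lemma}

\begin{proof}
We may assume $s<1$, so that $v_\pm\le a_\pm^\beta(1+t)$. Let $A=a_+a_-\le1/4$. Since $\beta\ge2$,
\[
1\le v_++v_-\le(a_+^2+a_-^2)(1+t)=(1-2A)(1+t),
\]
which gives $t\ge2A(1+t)$. By \eqref{eq:beta} we also have $4^{-\beta}\le\mu^2/2$, so $A^\beta\le4^{2-\beta}A^2\le8\mu^2A^2$. Therefore
\[
2v_+v_-\le2A^\beta(1+t)^2\le16\mu^2A^2(1+t)^2\le4\mu^2t^2 .
\]
The claim follows because $s^2\ge(v_+-v_-)^2=1-2v_+v_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $n$, for all $k$, $f$ and $w$ simultaneously. For $n=0$ the cube is a single point, $Q=1$ and $Tf=f$, so the claim holds. Let $n\ge1$. We may assume that $\|f\|_2=1$ and that the support of $f$ has exactly $k$ points.

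\emph{Step 1: splitting the norm.} Let $f_\pm=f(\cdot,\pm1)$ and $w_\pm=w(\cdot,\pm1)$. On $\{\pm1\}^{n-1}$ define
\[
G_\pm=Tf_\pm,\qquad G=G_++G_-,\qquad R=T(w_++w_-),\qquad r=\frac{Tw_+-Tw_-}{R}.
\]
Here $w_++w_-$ is a distribution, $R>0$, and $|r|\le1$ because $Tw_\pm\ge0$. Define $H$ by $G_+-G_-=rG+2H$. Then
\begin{equation}\label{eq:parts}
G_\pm=\frac{1\pm r}{2}\,G\pm H,\qquad\text{and so}\qquad\|G_\pm\|_R\le\|G\|_R+\|H\|_R .
\end{equation}
For $y\in\{\pm1\}^{n-1}$ and $z\in\{\pm1\}$, with the functions on the right evaluated at $y$,
\[
Q(y,z)=R\,\frac{1+z\mu r}{2},\qquad
Tf(y,z)=\frac{G+z\mu(G_+-G_-)}{2}=G\,\frac{1+z\mu r}{2}+z\mu H .
\]
Consequently
\[
\sum_{z=\pm1}\frac{Tf(y,z)^2}{Q(y,z)}
=\frac1R\sum_{z=\pm1}\Big(G^2\,\frac{1+z\mu r}{2}+2z\mu GH+\frac{2\mu^2H^2}{1+z\mu r}\Big)
=\frac{G^2}{R}+\frac{4\mu^2H^2}{R\,(1-\mu^2r^2)} .
\]
Summing over $y$ gives
\begin{equation}\label{eq:gain}
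\|Tf\|_Q^2\ \ge\ \|G\|_R^2+4\mu^2\|H\|_R^2 .
\end{equation}

\emph{Step 2: three uses of the induction hypothesis.} Put
\[
a_\pm=\frac{|\supp f_\pm|}{k},\qquad v_\pm=\|f_\pm\|_2,\qquad s=k^\beta\|G\|_R,\qquad t=k^\beta\|H\|_R .
\]
Then $a_++a_-=1$ and $v_+^2+v_-^2=1$. Each use of the hypothesis is with the distribution $w_++w_-$, that is, with the norm $\|\cdot\|_R$. The function $f_++f_-$ is $k$-sparse, so
\[
s\ge\|f_++f_-\|_2\ge|v_+-v_-|.
\]
The function $f_\pm$ is $(a_\pm k)$-sparse, so by \eqref{eq:parts},
\[
v_\pm\le(a_\pm k)^\beta\|G_\pm\|_R\le a_\pm^\beta(s+t).
\]
This also holds when $a_\pm=0$, since then $v_\pm=0$. Lemma~\ref{lem:scalar} and \eqref{eq:gain} now give $k^{2\beta}\|Tf\|_Q^2\ge s^2+4\mu^2t^2\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
Let $K=|L|$, so that $\psi_u=P_u/(KQ_L)$. Then
\[
B_{uv}=\frac1K\sum_y\frac{P_u(y)P_v(y)}{Q_L(y)}=K\,\E_{Q_L}[\psi_u\psi_v],
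\]
which is symmetric in $u$ and $v$. Regard $c\in\mR^L$ as a $K$-sparse function. Theorem~\ref{thm:main}, with $w$ uniform on $L$, gives $c^\top Bc=K^{-1}\|Tc\|_{Q_L}^2\ge K^{-2\beta-1}\|c\|_2^2$.

For $v\in L$ we have $Tg(v)=K\,\E_{Q_L}[g\psi_v]$. Hence projecting $g$ orthogonally in $L^2(Q_L)$ onto the span of the $\psi_v$ preserves the constraints of Definition~\ref{def:est}, and the minimizer has the form $g=\langle c,\psi\rangle$. For such $g$ the constraints read $Bc=\one_u$. Thus $g_u=(B^{-1}\psi)_u$, and
$V_\mu(L,u)=K^{-1}c^\top Bc=K^{-1}(B^{-1})_{uu}\le K^{2\beta}$.
\end{proof}

\subsection{Proofs for the Sample Complexity}

We use the median-of-means estimator. If a variable has variance at most $\sigma^2$, where $\sigma\ge1$, then the median of $O(\log(2/\delta))$ averages of $O(\sigma^2/\epsilon^2)$ samples each is within $\epsilon/2$ of its mean with probability at least $1-\delta$. This follows from the inequalities of Chebyshev and Hoeffding.

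\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:known}]
Since $\supp\pi\subseteq L$, we have $\E_{T\pi}[g_u]=\sum_x\pi(x)Tg_u(x)=\pi(u)$. Also $T\pi\le kQ_L$, so $\E_{T\pi}[g_u^2]\le k^{2\beta+1}$ by Corollary~\ref{cor:gram}. With the stated number of samples, the median of means of $g_u$ is therefore within $\epsilon/2$ of $\pi(u)$ for all $u\in L$, with probability at least $1-\delta/2$.

It remains to compute $g_u$ approximately. Evaluating $\psi(y)$ takes $O(kn)$ operations. Let $\lambda_0=k^{-2\beta-1}$ and $\eta_0=\epsilon\lambda_0^2/4$. By Hoeffding's inequality, $O(k^2\eta_0^{-2}\log(2k/\delta))$ simulated draws from each $P_v$ give a matrix $\tilde B$ with $\|\tilde B-B\|\le\eta_0$, with probability at least $1-\delta/2$. These draws use no samples from $T\pi$. Then $\|\tilde B^{-1}\|\le2/\lambda_0$, and $\|\tilde B^{-1}-B^{-1}\|\le2\eta_0/\lambda_0^2=\epsilon/2$. As $\|\psi(y)\|_2\le1$, replacing $g_u$ by $(\tilde B^{-1}\psi)_u$ changes every value, and hence every median of means, by at most $\epsilon/2$.
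\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:unknown}]
Consider all triples $(J,L,u)$, where $J\subseteq[n]$ has size $\min\{n,2k\}$, $L\subseteq\{\pm1\}^J$ has size at most $2k$, and $u\in L$. There are at most $n^{2k}2^{O(k^2)}$ of them. For each triple, let $e(J,L,u)$ be the median of means of the estimator $g_u$ for the list $L$, applied to the coordinates $J$ of the samples. The same samples serve for all triples.

Write $\sigma_J$ for the marginal on $J$ of a distribution $\sigma$. Call a $k$-sparse distribution $\sigma$ \emph{consistent} if $|e(J,L,u)-\sigma_J(u)|\le\epsilon/2$ for every triple with $L\supseteq\supp\sigma_J$. When $L\supseteq\supp\pi_J$, the estimator $g_u$ has mean $\pi_J(u)$ and variance at most $(2k)^{2\beta+1}$, as in the previous proof. By a union bound, the stated number of samples makes $\pi$ consistent with probability at least $1-\delta$. The learner outputs any consistent $\sigma$.

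Suppose that $\pi$ and $\sigma$ are both consistent, and let $Z=\supp\pi\cup\supp\sigma$. Some set of at most $|Z|-1<2k$ coordinates separates all points of $Z$. Indeed, as long as two points have the same projection, adding a coordinate on which they differ increases the number of distinct projections. Enlarge this set to an admissible $J$, and let $L$ be the projection of $Z$ on $J$. For $x\in Z$ we have $\pi_J(x_J)=\pi(x)$ and $\sigma_J(x_J)=\sigma(x)$, and both are within $\epsilon/2$ of $e(J,L,x_J)$. Outside $Z$ both distributions vanish. Hence $|\pi-\sigma|\le\epsilon$ everywhere.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Let $1\le m\le n$ and $0<\theta\le1$. Let $C$ be the subcube on which $x_i=1$ for all $i>m$, and put $\pi_\pm=2^{-m}(1\pm\theta\chi_{[m]})\one_C$. Under $T\pi_\pm$, the first $m$ bits have law $2^{-m}(1\pm\theta\mu^m\chi_{[m]})$. The other bits are independent of them and have the same law in both cases. The Hellinger affinity is thus
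\[
\sum_y\sqrt{T\pi_+(y)\,T\pi_-(y)}=\sqrt{1-\theta^2\mu^{2m}}.
\]
Affinities multiply over independent samples, and two laws with affinity $a$ are within total variation distance $\sqrt{1-a^2}$. For $N$ samples the distance is therefore at most $\theta\mu^m\sqrt N$.

On $C$ we have $|\pi_+-\pi_-|=2\theta2^{-m}$. If this exceeds $2\epsilon$, then a learner tells $\pi_+$ from $\pi_-$ with error probability at most $1/3$ under each. The distance must then be at least $1/3$, so
\[
N\ge\frac{\mu^{-2m}}{9\theta^2}=\frac{(2^m)^{2\log(1/\mu)}}{9\theta^2}.
\]
For Theorem~\ref{thm:known}, take $2^m=k$, $L=C$ and $\theta=2k\epsilon$. For Theorem~\ref{thm:unknown}, take $2^m=2k$ and $\theta=1$, in which case $\pi_+$ and $\pi_-$ are $k$-sparse.
\end{proof}

\subsection{Proof for the Reverse Bonami--Beckner Inequality}

We use the General Hypercontractivity Theorem \citep[Chapter~10]{odonnell2014} in the following form. Let $Y_1,\dots,Y_n$ be independent signs, each taking both values with probability at least $\kappa$. Let $\xi_i$ be $Y_i$ normalized to mean $0$ and variance $1$, and expand $h(Y)=\sum_Sh_S\prod_{i\in S}\xi_i$. If $q\ge2$, $1/p+1/q=1$ and $0\le\rho\le(q-1)^{-1/2}\kappa^{1/2-1/q}$, then
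\begin{equation}\label{eq:hc}
\Big(\sum_S\rho^{2|S|}h_S^2\Big)^{1/2}\le\big(\E|h(Y)|^p\big)^{1/p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
With $C$ as above, the function $f=\chi_{[m]}\one_C$ is $2^m$-sparse and satisfies $\|T_\mu f\|_1=\mu^m\|f\|_1$. This gives the lower bound. The noise operators contract $\|\cdot\|_1$ and form a semigroup, so $\alpha$ is nonincreasing. It therefore suffices to prove the upper bound for $\mu\le1/2$. Set
\[
\ell=\log\frac1\mu\ge1,\qquad q=\ell+1,\qquad p=1+\frac1\ell,\qquad\rho=\frac1{2\sqrt\ell},\qquad\nu=\rho\mu .
\]
Let $\|f\|_1=1$, $L=\supp f$ and $k=|L|$. Let $Q$ and $Q'$ be the averages over $x\in L$ of $P^\mu_x$ and $P^\nu_x$, respectively, and put $h=T_\mu f/Q$. Then $|h|\le k$ and $\E_Q|h|=\|T_\mu f\|_1$.

Fix $x\in L$. Draw $Y\sim P^\mu_x$ and then $Y'\sim P^\rho_Y$, so that $Y'\sim P^\nu_x$ and
\[
T_\rho(hP^\mu_x)(y')=P^\nu_x(y')\,\E[h(Y)\mid Y'=y'].
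\]
The pairs $(Y_i,Y_i')$ are independent, and each has correlation coefficient $\rho_0=\rho\sqrt{(1-\mu^2)/(1-\nu^2)}\le\rho$. Since $Y_i'$ takes two values, the normalized bits satisfy $\E[\xi_i\mid Y_i']=\rho_0\xi_i'$. So $\E[h(Y)\mid Y']$ has second moment $\sum_S\rho_0^{2|S|}h_S^2$. Inequality \eqref{eq:hc} applies with $\kappa=1/4$, because $\kappa^{1/2-1/q}\ge1/2$. Together with $Q'\ge P^\nu_x/k$, it gives
\[
\|T_\rho(hP^\mu_x)\|_{Q'}\le\sqrt k\,\big(\E_{P^\mu_x}|h|^p\big)^{1/p}.
\]
Now $T_\nu f=T_\rho(hQ)$ is the average over $x\in L$ of $T_\rho(hP^\mu_x)$. By the triangle inequality and Jensen's inequality,
\[
\|T_\nu f\|_{Q'}\le\sqrt k\,\big(\E_Q|h|^p\big)^{1/p}\le k^{1/2+1/q}\,\|T_\mu f\|_1^{1/p}.
\]
By Theorem~\ref{thm:main}, the left side is at least $k^{-\beta(\nu)}\|f\|_2\ge k^{-\beta(\nu)-1/2}$, where $\beta(\nu)=\ell+\frac12\log\ell+\frac32$. Since $p/q=1/\ell$, we conclude that
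\[
\alpha(\mu)\le p\Big(\beta(\nu)+1+\frac1q\Big)
=\ell+\frac12\log\ell+\frac72+\frac{7+\log\ell}{2\ell}
\le\ell+\frac12\log\ell+7 .\qedhere
\]
\end{proof}

\subsection{Proofs for Efficient Recovery}

\begin{proof}[Proof of Lemma~\ref{lem:clone}]
The four probabilities are $(2+\nu^2)/4$, $\nu^2/4$, $(1-\nu^2)/4$ and $(1-\nu^2)/4$. They are nonnegative and sum to $1$. Since $\E[y_i]=\mu x_i=2\nu x_i$ and $x_i^2=1$, averaging over $y_i$ gives
\[
\Pr[(y_i',y_i'')=(a,b)]=\frac{1+\nu(a+b)x_i+\nu^2ab}{4}=\frac{1+\nu ax_i}{2}\cdot\frac{1+\nu bx_i}{2}.
\]
Different coordinates are independent, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The list never has more than $2k$ elements, and there are at most $kn+1$ rounds of estimation. Every estimated entry is the mean of a variable with values in $[0,1]$. Each round uses fresh randomness, so Hoeffding's inequality applies conditionally on the current list. With
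\[
N=O\big(k^2\eta^{-2}\log(2kn/\delta)\big)
\]
draws per empirical mean, all entries in all rounds are accurate to $\eta/(2k)$ with probability at least $1-\delta$. We assume this from now on. In each round, $\|\tilde M-M\|$, $\|\tilde B-B\|$ and $\|\tilde b-b\|_2$ are then at most $\eta$. Corollary~\ref{cor:gram} gives $B\succeq\lambda I$, and the definition of $\eta$ gives $\eta\le\lambda/(10\sqrt k)$.

\emph{Step 1: only light prefixes are deleted.} Consider a deletion at stage $j$. By Lemma~\ref{lem:clone},
\[
M=\sum_{x\in\{\pm1\}^j}\pi_j(x)\,\Phi(x)\Phi(x)^\top .
\]
This holds whether or not $L$ contains the support of $\pi_j$. Since $\pi_j$ is $k$-sparse, $M$ has rank at most $k<|L|$. Hence $\lambda_{\min}(\tilde M)\le\eta$, and the chosen vector satisfies $c^\top Mc\le3\eta$.

Let $\varphi=\langle c,\Phi\rangle$. Then $\E_{\pi_j}[\varphi^2]=c^\top Mc$, and $\varphi(v)=(Bc)_v$ for $v\in L$ by the symmetry of $B$. Since $\|Bc\|_2\ge\lambda$, some $v\in L$ has $|\varphi(v)|\ge\lambda/\sqrt{2k}$. Each entry of $\tilde Bc$ is within $\eta$ of the corresponding entry of $Bc$. So the deleted element $u$ satisfies
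\[
|\varphi(u)|\ge\frac{\lambda}{\sqrt{2k}}-2\eta\ge\frac{\lambda}{2\sqrt k}.
\]
By \eqref{eq:onesided}, $\pi_j(u)\le\tau$, where $\tau=12k\eta/\lambda^2\le\epsilon$.

\emph{Step 2: the output is accurate.} Let $L$ be the final list. If $x\notin L$, then some prefix of $x$ was deleted, so $\pi(x)\le\tau\le\epsilon$. The output is thus accurate outside $L$, and the total mass outside $L$ is at most $k\tau$.

Let $\pi|_L\in\mR^L$ be the restriction of $\pi$. We have $b=\sum_x\pi(x)\Phi(x)=B\,\pi|_L+e$, where $e=\sum_{x\notin L}\pi(x)\Phi(x)$. Each $\Phi(x)$ is a probability vector, so $\|e\|_2\le k\tau$. Also $\|\tilde B^{-1}\|\le2/\lambda$. Therefore
\[
\big\|\tilde B^{-1}\tilde b-\pi|_L\big\|_2
=\big\|\tilde B^{-1}\big((\tilde b-b)+e+(B-\tilde B)\,\pi|_L\big)\big\|_2
\le\frac2\lambda\,(2\eta+k\tau)\le\frac{28k^2\eta}{\lambda^3}=\epsilon .
\]

\emph{Step 3: running time.} A round evaluates $\psi$ at $O(kN)$ points, at a cost of $O(kn)$ each. Forming $\tilde M$ takes $O(k^2N)$ further operations. The linear algebra involves matrices of order at most $2k$ and accuracy $\eta$, and takes at most $k^{O(1)}\eta^{-2}$ operations. Over all rounds, the time is $k^{O(1)}n^2\eta^{-2}\log(2n/\delta)$. Finally,
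\[
\eta^{-2}=784\,k^4\,(2k)^{12\beta(\nu)+6}\,\epsilon^{-2}
\qquad\text{and}\qquad
\beta(\nu)\le\log\frac1\mu+2,
\]
which gives the stated bound.
\end{proof}

\end{document}
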